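\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Bias--Variance Proof of Accelerated Convergence for Optimization on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Lin, Saparbayeva, Zhang and Dunson for their accelerated proximal algorithm on manifolds. The idea is to compare each new iterate with a random point, equal either to the previous iterate or to the minimizer. The bias--variance identity then supplies every geometric estimate: the biases telescope and the variances cancel. The original proof uses convexity along retraction curves in addition to the first-order definition of strong convexity. We use only the definition, and an example shows that it does not imply the additional property. The same argument removes the distortion factor from the accelerated rate.
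\end{abstract}

\section{Introduction}

Many optimization problems in statistics and machine learning are posed on a manifold, where it is often hard to decide whether the objective is convex. \citet{LSZD} designed an inexact proximal algorithm that does not need this information. Their main theorem says that after $N$ steps it has found a subgradient of squared norm $O(1/N)$. If the objective is sufficiently convex with respect to the chosen retraction $\R$, the error in function value is also $O(1/N^2)$.

The difficulty lies in the second statement. The original proof tests the $k$-th proximal subproblem at the interpolated point $\R_x(\alpha\R_x^{-1}\theta^*)$, where $x$ is the previous iterate and $\theta^*$ is a minimizer. It bounds the objective there by the secant inequality
\begin{equation}\label{secant}
f\big(\R_x(\alpha\R_x^{-1}\theta^*)\big)\le(1-\alpha)f(x)+\alpha f(\theta^*).
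\end{equation}
A long chain of estimates then carries two squared distances and the residual of the subproblem into the tangent space at $x$ and back. Moreover, \eqref{secant} is not a consequence of the definition of strong convexity used in the theorem (Section~\ref{app:example}).

We dispense with the interpolated point. The right side of \eqref{secant} is $\E f(u)$, where $u=\theta^*$ with probability $\alpha$ and $u=x$ otherwise, so we test the subproblem at $u$ and take expectations. No secant inequality is needed, and the chain of estimates is replaced by the identity
\begin{equation}\label{bv}
\E\|X-c\|^2=\|\E X-c\|^2+\Var X,\qquad \Var X:=\E\|X-\E X\|^2 .
\end{equation}
The same variance term appears three times, with weights $1$, $-(1-\varepsilon^2)$ and $-\varepsilon^2$, and therefore drops out. The proof quotes no earlier result.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} gives the assumptions, the algorithm and the theorem, and Section~\ref{sec:conclusion} concludes. The Appendix contains the complete proof, followed by the example, on which the proof does not depend.

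\section{Related work}\label{sec:related}

\citet{Guler} carried the acceleration of \citet{Nesterov} over to the proximal point method, and \citet{LMH} developed this into the Catalyst scheme. \citet{Paquette} extended Catalyst to non-convex objectives in Euclidean space. Their algorithm and analysis are the model for those of \citet{LSZD}. We keep three things from these two papers: the descent argument for stationarity, the absorption of the residual by completing a square, and, up to a factor in one term, the potential function. We know of no proof of the manifold theorem other than that of \citet{LSZD}. Our comparisons refer to its arXiv version, as we have not seen the full text of the journal version.

\citet{BT} analyze FISTA by adding weighted copies of a proximal inequality at the previous iterate and at the minimizer. Our random point is this device in probabilistic notation. In Euclidean space it leads to the same estimate as the interpolated point. What we add is that it also works for a general retraction and inexact subproblems, because the variance terms cancel under the convexity constant already assumed by \citet{LSZD}.

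\citet{ZS} and \citet{AS} obtain acceleration for geodesically strongly convex functions by controlling the distortion between tangent spaces. Accelerated proximal methods in the geodesic setting are studied by \citet{JS}, \citet{MP} and \citet{ZhouS}. These works concern other algorithms, built on the exponential map. For general retractions, \citet{HW} prove an $O(1/N)$ rate for a proximal gradient method. They assume convexity of the pullbacks to the tangent spaces, which includes \eqref{secant}.

\section{Accelerated optimization on manifolds}\label{sec:main}

\subsection{Convex functions with respect to a retraction}

The definitions and assumptions below are those of \citet{LSZD}. Let $\M$ be a Riemannian manifold of positive dimension, and let $f:\M\to\mathbb{R}\cup\{+\infty\}$.

\begin{definition}
A \emph{retraction} is a smooth map $\R:T\M\to\M$ such that each restriction $\R_\theta$ to $T_\theta\M$ sends $0$ to $\theta$ and has the identity as its differential at $0$. The \emph{retraction distance} is $d(\theta,\vartheta)=\|\R_\theta^{-1}\vartheta\|$.
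\end{definition}

The function $d$ need not be symmetric. Gradients and subdifferentials are always taken in the first argument. There are two standing assumptions: for constants $K_1,K_2\ge1$ and $0\le R_1\le1$, and all points in a nonempty open set $D$ on which the inverse retraction is defined and smooth,
\begin{gather}
K_1^{-1}d(\theta_1,\theta_2)\le\|\R_\theta^{-1}\theta_1-\R_\theta^{-1}\theta_2\|\le K_2\,d(\theta_1,\theta_2),\label{bilip}\\
d^2(\theta_2,\vartheta)\ge d^2(\theta_1,\vartheta)+\langle\nabla d^2(\theta_1,\vartheta),\R_{\theta_1}^{-1}\theta_2\rangle+R_1d^2(\theta_1,\theta_2).\label{dconvex}
\end{gather}

\begin{definition}
If $f(\theta)$ is finite, the \emph{subdifferential} $\partial f(\theta)$ consists of the $v\in T_\theta\M$ with $f(\vartheta)\ge f(\theta)+\langle v,\R_\theta^{-1}\vartheta\rangle+o(d(\theta,\vartheta))$ as $\vartheta\to\theta$.
\end{definition}

\begin{definition}\label{def:strong}
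The function $f$ is \emph{$\mu$-strongly convex} if, for all $\theta_1,\theta_2$ and $v\in\partial f(\theta_1)$,
\begin{equation}\label{fconvex}
f(\theta_2)\ge f(\theta_1)+\langle v,\R_{\theta_1}^{-1}\theta_2\rangle+\frac\mu2d^2(\theta_1,\theta_2).
\end{equation}
\end{definition}

The proximal objective with center $\vartheta$ is $h_\kappa(\theta,\vartheta)=f(\theta)+\frac\kappa2d^2(\theta,\vartheta)$. Expanding its smooth term to first order gives
\begin{equation}\label{sum}
\partial h_\kappa(\theta,\vartheta)=\partial f(\theta)+\frac\kappa2\nabla d^2(\theta,\vartheta).
\end{equation}

\subsection{The algorithm and its convergence}

Algorithm $\mathcal A_2$ of \citet{LSZD} takes $\theta_0\in\M$ and $\kappa_0,\kappa_{cvx}>0$. It sets $\tilde\vartheta_0=\theta_0$ and $\alpha_1=1$, and repeats the following for $k=1,2,\dots$
\begin{enumerate}
\item \textbf{Proximal step.} Run an inner solver on $h_\kappa(\cdot,\theta_{k-1})$, doubling $\kappa$ from $\kappa_{k-1}$ as needed, to obtain $(\bar\theta_k,\kappa_k)$ with
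\begin{equation}\label{C1}
\begin{gathered}
h_{\kappa_k}(\bar\theta_k,\theta_{k-1})\le f(\theta_{k-1}),\\
\dist\big(0,\partial h_{\kappa_k}(\bar\theta_k,\theta_{k-1})\big)<\kappa_k\,d(\bar\theta_k,\theta_{k-1}).
\end{gathered}
\end{equation}
\item \textbf{Accelerated step.} Put $\vartheta_k=\R_{\theta_{k-1}}(\alpha_k\R_{\theta_{k-1}}^{-1}\tilde\vartheta_{k-1})$, and run the solver on $h_{\kappa_{cvx}}(\cdot,\vartheta_k)$ to obtain $\tilde\theta_k$. The accuracy required in the convex case is
\begin{equation}\label{C2}
\dist\big(0,\partial h_{\kappa_{cvx}}(\tilde\theta_k,\vartheta_k)\big)<\frac{\kappa_{cvx}}{k+1}\,d(\tilde\theta_k,\vartheta_k).
\end{equation}
\item \textbf{Extrapolation.} Put $\tilde\vartheta_k=\R_{\theta_{k-1}}(\alpha_k^{-1}\R_{\theta_{k-1}}^{-1}\tilde\theta_k)$, and define $\alpha_{k+1}\in(0,1)$ by
\begin{equation}\label{alpha}
(1-\alpha_{k+1})/\alpha_{k+1}^2=1/\alpha_k^2.
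\end{equation}
\item \textbf{Selection.} Take any $\theta_k$ with $f(\theta_k)=\min\{f(\bar\theta_k),f(\tilde\theta_k)\}$.
\end{enumerate}
The solver and its iteration budgets enter the theorem only through \eqref{C1} and \eqref{C2}.

The geometric assumptions are local, so the accelerated rate refers to runs on which they are in force. That is, $\theta^*$ and the points $\theta_k,\tilde\theta_k,\vartheta_k,\tilde\vartheta_k$ lie in $D$, and $\R_{\theta_{k-1}}^{-1}$ undoes $\R_{\theta_{k-1}}$ in steps 2 and 3. \citet{LSZD} leave this convention implicit and apply \eqref{bilip} and \eqref{dconvex} with fixed constants along the whole run. The stationarity bound does not require the iterates to lie in $D$.

\begin{theorem}[{\citealp[Theorem 1]{LSZD}}]\label{main}
Assume that \eqref{C1} holds for every $k$, and that $\|\nabla d^2(\theta,\vartheta)\|\le K\,d(\theta,\vartheta)$ wherever $d$ is defined. Write $\kappa_{\max}=\max_{k\ge1}\kappa_k$ and $f^*=\lim_k f(\theta_k)$. For every $N\ge1$,
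\begin{equation}\label{rate1}
\min_{1\le j\le N}\dist^2\big(0,\partial f(\bar\theta_j)\big)\le\frac{8\kappa_{\max}K^2}{N}\big(f(\theta_0)-f^*\big).
\end{equation}
Assume further that $f$ is $\kappa_{cvx}(K_1^4K_2^4-R_1)$-strongly convex and that \eqref{C2} holds for every $k$. Then, for any minimizer $\theta^*$ of $f$,
\begin{equation}\label{rate2}
f(\theta_N)-f^*\le\frac{4\kappa_{cvx}K_1^2K_2^2}{(N+1)^2}\,d^2(\theta^*,\theta_0).
\end{equation}
\end{theorem}

The proof is given in Section~\ref{app:proof}.

\begin{remark}
The same proof gives a bound with no distortion factor (see Remark~\ref{rem:sharp}):
\begin{equation}\label{rate3}
f(\theta_N)-f(\theta^*)\le\frac{4\kappa_{cvx}}{(N+1)(N+2)}\,d^2(\theta^*,\theta_0).
\end{equation}
It also allows the convexity constant to be zero. The choice $K_1=K_2=R_1=1$ therefore covers convex functions on Euclidean space.
\end{remark}

\section{Conclusion and Discussion}\label{sec:conclusion}

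With a random comparison point, the accelerated rate of \citet{LSZD} follows from one subgradient inequality and the bias--variance identity. The argument also explains the fourth powers in the hypothesis. Passing through a tangent space may enlarge the old squared distance by $(K_1K_2)^2$ and shrink the new one by the same factor, and the assumed convexity pays for both. We have not addressed whether a smaller convexity constant suffices for this algorithm.

\section{Appendix}

\subsection{Proof of Theorem \ref{main}}\label{app:proof}

Put $L=K_1K_2$. Assumption \eqref{bilip} is used only in the following lemma.

\begin{lemma}\label{lem}
Let $x,\theta^*,q,z\in D$ and $\alpha\in(0,1]$ satisfy $\R_x^{-1}q=\alpha\R_x^{-1}z$. Let $u=\theta^*$ with probability $\alpha$ and $u=x$ otherwise, and put $V=\alpha(1-\alpha)d^2(x,\theta^*)$. Then $\Var(\R_q^{-1}u)\ge L^{-2}V$, and both $\E\,d^2(u,q)$ and $\E\,d^2(q,u)$ lie between $L^{-2}$ and $L^2$ times $\alpha^2d^2(\theta^*,z)+V$.
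\end{lemma}

\begin{proof}
For any $\theta\in D$ we have $\Var(\R_\theta^{-1}u)=\alpha(1-\alpha)\|\R_\theta^{-1}x-\R_\theta^{-1}\theta^*\|^2$. This is at least $L^{-2}V$ by \eqref{bilip}, and it equals $V$ when $\theta=x$. Since $\E\,\R_x^{-1}u=\alpha\R_x^{-1}\theta^*$, identity \eqref{bv} gives
\[
\E\|\R_x^{-1}u-\R_x^{-1}q\|^2=\alpha^2\|\R_x^{-1}\theta^*-\R_x^{-1}z\|^2+V.
\]
Now apply \eqref{bilip} to the norm on each side, and use $K_1,K_2\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Stationarity.} Taking $\theta_2=\vartheta$ in \eqref{dconvex} shows that $\|\nabla d^2\|\ge d$ on $D$, so $K\ge1$. With $s_k=d(\bar\theta_k,\theta_{k-1})$, step 4, \eqref{C1} and \eqref{sum} give
\[
\frac{\kappa_k}2s_k^2\le f(\theta_{k-1})-f(\theta_k),\qquad
\dist\big(0,\partial f(\bar\theta_k)\big)\le\Big(1+\frac K2\Big)\kappa_ks_k\le2K\kappa_ks_k.
\]
Thus $f(\theta_k)$ decreases to $f^*$, and $\dist^2(0,\partial f(\bar\theta_k))\le8\kappa_{\max}K^2(f(\theta_{k-1})-f(\theta_k))$. Averaging over $k\le N$ proves \eqref{rate1}.

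\medskip
\emph{One accelerated step.} Write $\kappa=\kappa_{cvx}$ and $r_k=d(\theta^*,\tilde\vartheta_k)$. Fix $k\ge1$ and abbreviate
\[
x=\theta_{k-1},\qquad y=\vartheta_k,\qquad p=\tilde\theta_k,\qquad\alpha=\alpha_k,\qquad\varepsilon=1/(k+1).
\]
By \eqref{C2} there is $v\in\partial h_\kappa(p,y)$ with $\|v\|\le\kappa\varepsilon\,d(p,y)$. Take $u$ and $V$ as in Lemma~\ref{lem}, and put $X=\R_p^{-1}u$. Add \eqref{fconvex} to $\kappa/2$ times \eqref{dconvex}, with $(\theta_1,\theta_2,\vartheta)=(p,u,y)$. Using \eqref{sum} and taking expectations, we get
\[
f(p)-\E f(u)\le\frac\kappa2\Big[\E\,d^2(u,y)-L^4\,\E\,d^2(p,u)\Big]-\langle v,\E X\rangle-\frac\kappa2d^2(p,y).
\]
By $ab\le(a^2+b^2)/2$, the last two terms sum to at most $\frac\kappa2\varepsilon^2\|\E X\|^2$. Since $L\ge1$, and $\|\E X\|^2=\E\,d^2(p,u)-\Var X$ by \eqref{bv},
\begin{equation}\label{three}
f(p)-\E f(u)\le\frac\kappa2\Big[\E\,d^2(u,y)-(1-\varepsilon^2)L^4\,\E\,d^2(p,u)-\varepsilon^2L^4\Var X\Big].
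\end{equation}
Steps 2 and 3 say that Lemma~\ref{lem} applies to $(q,z)=(y,\tilde\vartheta_{k-1})$ and to $(q,z)=(p,\tilde\vartheta_k)$. It bounds all three terms, and $V$ cancels:
\begin{equation}\label{step}
\begin{split}
f(p)-\E f(u)&\le\frac{\kappa L^2}2\Big[(\alpha^2r_{k-1}^2+V)-(1-\varepsilon^2)(\alpha^2r_k^2+V)-\varepsilon^2V\Big]\\
&=\frac{\kappa L^2\alpha^2}2\Big[r_{k-1}^2-(1-\varepsilon^2)r_k^2\Big].
\end{split}
\end{equation}

\emph{Telescoping.} Let $\Delta_k=f(\theta_k)-f(\theta^*)\ge0$ and
\[
\Phi_0=\frac{\kappa L^2}2r_0^2,\qquad\Phi_k=\frac{\Delta_k}{\alpha_k^2}+\frac{\kappa L^2}2r_k^2\quad(k\ge1).
\]
By step 4 the left side of \eqref{step} is at least $\Delta_k-(1-\alpha_k)\Delta_{k-1}$, where the second term is absent for $k=1$. Dividing by $\alpha_k^2$ and using \eqref{alpha} yields $(1-\varepsilon^2)\Phi_k\le\Phi_{k-1}$, that is,
\[
\frac{k+2}{k+1}\,\Phi_k\le\frac{k+1}{k}\,\Phi_{k-1}.
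\]
Hence $\frac{N+2}{N+1}\Phi_N\le2\Phi_0$. Also \eqref{alpha} gives $(1/\alpha_{k+1}-1/2)^2\ge1/\alpha_k^2$, so $1/\alpha_N\ge(N+1)/2$. As $f^*\ge f(\theta^*)$,
\begin{equation}\label{end}
f(\theta_N)-f^*\le\Delta_N\le\alpha_N^2\Phi_N\le\frac{8\Phi_0}{(N+1)(N+2)},
\end{equation}
which proves \eqref{rate2}.
\end{proof}

\begin{remark}\label{rem:sharp}
For $k=1$ we have $u=\theta^*$, $y=\theta_0$ and $V=0$. The first term in the bracket of \eqref{three} is then exactly $r_0^2$, and need not be bounded by $L^2r_0^2$. So \eqref{end} holds with $\Phi_0=\frac\kappa2r_0^2$, which gives \eqref{rate3}.
\end{remark}

\subsection{Strong convexity does not imply the secant inequality}\label{app:example}

For a small $\eta\in(0,1/6]$, take $\M=\mathbb R$, $D=(-1,6)$ and
\[
\R_x\xi=x+\xi+\eta(1-\cos\xi),\qquad
f(x)=\begin{cases}x,&0\le x\le5,\\+\infty,&\text{otherwise.}\end{cases}
\]
The derivative of $\R_x$ lies in $[1-\eta,1+\eta]$, so \eqref{bilip} holds with $K_1=K_2=(1+\eta)/(1-\eta)$. As $\eta\to0$, the second derivative of $\xi\mapsto d^2(\R_x\xi,\vartheta)$ tends to $2$, uniformly for bounded $x,\xi,\vartheta$. Hence \eqref{dconvex} holds on $D$ with $R_1=1/2$ once $\eta$ is small.

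Let $x,x'\in[0,5]$ and $\xi=\R_x^{-1}x'$, so that $|\xi|\le6<2\pi$. Every $v\in\partial f(x)$ satisfies $v\xi\le\xi$, because $v=1$ for $0<x<5$, $v\le1$ for $x=0$, and $v\ge1$ for $x=5$. Therefore
\[
f(x')-f(x)-v\xi\ge\eta(1-\cos\xi)\ge\frac\mu2\xi^2
\]
for a constant $\mu>0$. So $f$ satisfies the convexity hypothesis of Theorem~\ref{main} for all small $\kappa_{cvx}$.

The minimizer is $\theta^*=0$, and $x=3\pi/2-\eta$ has $\R_x^{-1}\theta^*=-3\pi/2$. For every $\alpha\in(1/3,1)$, including $\alpha_2=(\sqrt5-1)/2$,
\[
f\big(\R_x(\alpha\R_x^{-1}\theta^*)\big)=(1-\alpha)\frac{3\pi}2-\eta\cos\frac{3\pi\alpha}2>(1-\alpha)f(x)+\alpha f(\theta^*).
\]
Thus \eqref{secant} fails although \eqref{bilip}, \eqref{dconvex} and Definition~\ref{def:strong} are satisfied.

\end{document}
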